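# Optimal quantile estimation in a simulation model: the role of the input density

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the estimation of a quantile of $m(X)$ from $n$ sequentially chosen evaluations of a $(p,C)$-smooth function $m:\mathbb R^d\to\mathbb R$, where $X$ has a known density $f$. We assume that $d\ge2$, that $p>1$, that $f$ satisfies a local regularity condition, and that the distribution function of $m(X)$ crosses the quantile level linearly. The minimax risk is determined up to a constant factor by one equation involving the law of $f(X)$. Its order is $n^{-1/2-p/(d-1)}$ for uniform inputs on a convex body and $n^{-1/2-p/d}(\log n)^{p/2-p/d}$ for normal inputs. For $p>(d-1)/2$, the rate $1/n$ is attainable if and only if $\mathbf P\{f(X)\le t\}=O(t^{p/(3p-d)})$. For normal inputs, no sequence of estimates improves the exponent $1/2+p/d$ for every fixed smooth $m$ whose output density is continuous and positive at the quantile.

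**Keywords** Quantile estimation · Importance sampling · Minimax lower bound · Rate of convergence

## 1 Introduction

Consider a simulation model $Y=m(X)$. The input $X$ takes values in $\mathbb R^d$ and has distribution $\mu$ with known density $f$. The function $m$ is accessible only through costly evaluations. For fixed $\alpha\in(0,1)$ we want to estimate
$$q=q(m)=\inf\{y:G(y)\ge\alpha\},\qquad G(y)=\mathbf P\{m(X)\le y\}.$$
An *estimate with $n$ evaluations* chooses at most $n$ points one after another, each depending on the values already seen and on auxiliary randomness. Computations that do not call $m$, such as integration with respect to $\mu$, are free.

The empirical quantile has error of order $n^{-1/2}$. Kohler, Krzyżak, Tent and Walk (2018) sample instead where a surrogate of $m$ is close to a preliminary estimate of $q$, and obtain the rate $\log^{1.5}(n)/n$. Their Corollary 1 assumes that $m$ is $(p,C)$-smooth with $p>d/2$, that $m(X)$ has a continuous density which is positive at $q$, and that $\|X\|$ has an essentially exponential tail. Their Remarks 1 and 2 indicate that the tail condition and the logarithmic factor can be relaxed. We ask how far the rate, the smoothness condition and the tail condition can be improved by any estimate.

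Several other upper bounds are known. Kohler, Krzyżak and Walk (2014) analyze a recursive estimate, and Enss et al. (2016) analyze the quantile of a surrogate. Kohler and Tent (2020) combine the latter with importance sampling and bound the error by the local error of the surrogate. For splines and light tails this yields $n^{-1/2-p/d}$ up to logarithmic factors.

Matching lower bounds are known for related problems on bounded domains. For Lipschitz functions on a cube, Bernard et al. (2021) and Gu and Rey (2024) obtain the optimal deterministic rate $n^{-1/(d-1)}$ for failure probabilities and quantiles, respectively. They impose a level set condition in terms of Lebesgue measure, so their rate does not depend on $f$. For the volume of a convex body, Cornelissen et al. (2025) obtain the optimal randomized rate $n^{-1/2-2/(d-1)}$ up to logarithmic factors. In classification, regions of low design density are known to affect minimax rates under a margin condition (Audibert and Tsybakov 2007; Gadat et al. 2016).

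In this paper we find the minimax rate separately for each regular input density, with no logarithmic gap. Let $d\geq 2$, $p>1$ and $p'=p/(p-1)$, and put
$$\Psi(t)=\mathbf E\min\Big\{1,\Big(\frac{t}{f(X)}\Big)^{p'}\Big\}\qquad(t\ge0).$$
Under the assumptions of Sect. 3, the minimax risk has the order
$$\frac{\delta_n}{\sqrt n},\qquad\text{where }\delta_n>0\text{ solves}\quad \Psi\Big(\frac{\delta^{1-d/p}}{n}\Big)=\delta. \tag{1}$$

The reason for the dependence on $f$ is geometric. A bound on the output density prevents $m$ from oscillating rapidly around $q$ where $f$ is large, but permits it where $f$ is small. The level set $\{m=q\}$ can therefore have a very large area in the tails of $X$. The main step of our analysis is a sharp bound on the size of this level set in terms of $\Psi$ (Lemma 3).

We use the following notation. $B(x,r)$ is the open Euclidean ball, and $\|D^ju(x)\|=\max_{\|v\|=1}|\partial_v^ju(x)|$. Let $k$ be the largest integer smaller than $p$. A function is $(p,C)$-smooth if its partial derivatives of order $k$ are Hölder continuous on $\mathbb R^d$ with exponent $p-k$ and constant $C$. The symbols $\lesssim,\gtrsim,\asymp$ hide positive constants. These may depend on $d,p,C,\alpha,f$ and on the constant $L$ below, but not on $m$, $n$ or a scale parameter.

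Section 2 describes the estimate. Section 3 states the bounds, and Sect. 4 evaluates them for standard distributions. The proofs are in Sect. 5.

## 2 Definition of the estimate

Set
$$\sigma(x)=\Psi(f(x))^{1/p}\in[0,1].$$
We will see that $\mu\{\sigma\le s\}\le s^p$. Hence the set $\{\sigma<s\}$ can be ignored while $m$ is approximated with mesh size $s$. The first stage of the estimate is a bisection scheme like those of Bachoc et al. (2021) and Gu and Rey (2024), run on the growing sets $\{\sigma\ge s\}$.

For a half-open dyadic cube $Q$ of side $s$, let $P_Q$ be the tensor product polynomial interpolating $m$ on an equidistant grid of $(k+1)^d$ points in $Q$. By Taylor's theorem, $|m-P_Q|\le c_0s^p$ on $Q$, where $c_0=c_0(d,p,C)$.

Start with $m_0^\pm\equiv\pm\infty$, $q_0^\pm=\pm\infty$ and $U_0=\mathbb R^d$. In step $j\ge1$ put $s_j=2^{-j}$. On every dyadic cube $Q$ of side $s_j$ that meets $U_{j-1}\cap\{\sigma\ge s_j\}$, compute $P_Q$ and set
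$$m_j^-=\max\{m_{j-1}^-,P_Q-c_0s_j^p\},\qquad m_j^+=\min\{m_{j-1}^+,P_Q+c_0s_j^p\}.$$
Elsewhere set $m_j^\pm=m_{j-1}^\pm$. Let $q_j^\pm\in[-\infty,\infty]$ be the $\alpha$-quantile of $m_j^\pm(X)$, and let
$$U_j=\{x:\ m_j^+(x)\ge q_j^-,\ m_j^-(x)\le q_j^+\}.$$
Then $m_j^-\le m\le m_j^+$, the intervals $[q_j^-,q_j^+]$ decrease and contain $q$, and the sets $U_j$ decrease. Let $J\le n$ be the last step that can be completed with at most $n/2$ evaluations in total.

The second stage is the importance sampling step of Kohler et al. (2018). Draw $n_2=\lceil n/2\rceil$ independent points $Z_i$ from $\mu$ conditioned on $U_J$, and set
$$\hat G(y)=\mu\{m_J^+<q_J^-\}+\frac{\mu(U_J)}{n_2}\sum_{i=1}^{n_2}1_{\{m(Z_i)\le y\}}.$$
The sum is omitted if $\mu(U_J)=0$. Our estimate is
$$\hat q_n=\inf\{y\in[q_J^-,q_J^+]:\hat G(y)\ge\alpha\},$$
with $\inf\emptyset=q_J^+$. If $q_J^-$ or $q_J^+$ is infinite, set $\hat q_n=0$.

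## 3 Main results

Except in Theorem 3, we assume $d\ge2$ and $p>1$. Let $\mathcal M_L$ be the class of $(p,C)$-smooth functions $m$ such that
$$\frac{\min\{|y|,1\}}{L}\le|G(q+y)-\alpha|\le L|y|\qquad(y\in\mathbb R). \tag{2}$$
If $m(X)$ has a density that is continuous and positive at $q$, then (2) holds for some $L$.

We call $f$ *regular* if it vanishes outside an open convex set $D$, possibly $\mathbb R^d$, and there are $a\in(0,1)$ and $b\ge1$ with the following properties.

**(R1)** For $x\in D$ and $0<r\le1$, the set $B(x,r)\cap D$ contains a ball of radius $ar$.

**(R2)** For $x,y\in D$ with $\|x-y\|\le a\sigma(x)$, we have $f(x)/b\le f(y)\le bf(x)$.

Condition (R1) holds for bounded convex sets and for products of intervals. Condition (R2) holds whenever $\log f$ is Lipschitz on $D$, and it allows much faster variation where $f$ is small. No moments or unimodality are required.

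With $h=\delta^{1/p}$, the equation in (1) becomes
$$\mathbf E\min\big\{h^{-p},\,(nh^{d-1}f(X))^{-p'}\big\}=1.$$
The left side is continuous in $h$ and decreases strictly from $\infty$ to $0$. So there is a unique solution $h_n=\delta_n^{1/p}$ for each real $n>0$. The same formula shows that $h_n$ decreases to zero and that
$$h_{Kn}\ge K^{-1/(d-1)}h_n\qquad(K\ge1). \tag{3}$$

**Theorem 1** *Let $d\ge2$ and $p>1$, and let $f$ be regular. For every $L\geq1$ there is $c>0$ such that, for all sufficiently large $n$, the estimate of Sect. 2 satisfies*
$$\sup_{m\in\mathcal M_L}\mathbf P\Big\{|\hat q_n-q(m)|>cz\frac{\delta_n}{\sqrt n}\Big\}\le2e^{-z^2}\qquad(z>0).$$

**Theorem 2** *Let $d\ge2$ and $p>1$, and let $f$ be regular. There are $L_0$ and $c>0$ such that, for all sufficiently large $n$, every estimate $\tilde q_n$ with $n$ evaluations satisfies*
$$\sup_{m\in\mathcal M_{L_0}}\mathbf P\Big\{|\tilde q_n-q(m)|>c\frac{\delta_n}{\sqrt n}\Big\}\ge\frac12 .$$

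Thus, for every $L\ge L_0$,
$$\mathcal R_n:=\inf_{\tilde q_n}\sup_{m\in\mathcal M_L}\mathbf E|\tilde q_n-q(m)|\asymp\frac{\delta_n}{\sqrt n}.$$

To interpret this rate, put
$$H(t)=\mathbf P\{f(X)\le t\},\qquad I(t)=t^{-p'}\Psi(t)=\mathbf E\max\{t,f(X)\}^{-p'}.$$
The function $I$ is continuous and nonincreasing, with $I(\infty)=0$ and $I(0+)=\int_{\{f>0\}}f^{-1/(p-1)}dx$. Moreover,
$$H(t)\le\Psi(t)=p't^{p'}\int_t^\infty H(v)v^{-p'-1}dv. \tag{4}$$

**Corollary 1** *Let $d\ge2$, $p>1$ and $L\ge L_0$, and let $f$ be regular.*

*(a) We have $\mathcal R_n\gtrsim n^{-1/2-p/(d-1)}$. This order is attained if and only if $\int_{\{f>0\}}f^{-1/(p-1)}dx<\infty$.*

*(b) If $p>(d-1)/2$, then $\mathcal R_n=O(1/n)$ if and only if $H(t)=O(t^{p/(3p-d)})$ as $t\to0$.*

*Proof* Let $t=\delta_n^{1-d/p}/n$. Then $t\to0$ and $n\delta_n^{(d-1)/p}=I(t)^{1/p'}$, which proves (a).

In (b) the exponent $\kappa=p/(3p-d)$ lies in $(0,p')$. By (4), the condition on $H$ is therefore equivalent to $\Psi(t)=O(t^\kappa)$. Every small $t$ has the form $\delta_n^{1-d/p}/n$ for a large real $n$, and then $n\delta_n^2=\Psi(t)^{1/\kappa}/t$. This proves (b). □

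The result of Kohler et al. (2018) concerns a fixed function with a continuous output density, whereas Theorem 2 is a worst-case bound under (2). The next theorem gives a lower bound under their hypotheses on the output.

**Theorem 3** *Let $X$ be standard normal on $\mathbb R^d$, where $d\ge2$, and let $p,C>0$. For every sequence of estimates $\tilde q_n$ with $n$ evaluations there is a $(p,C)$-smooth function $m$ with the following properties. The variable $m(X)$ has a density that is continuous on $\mathbb R$ and positive at $q(m)$, and for every $\varepsilon>0$,*
$$\limsup_{n\to\infty}\mathbf P\big\{|\tilde q_n-q(m)|>n^{-1/2-p/d-\varepsilon}\big\}\ge\frac14 .$$

*Remark 1* By Theorem 3, no estimate extends the conclusion of Corollary 1 of Kohler et al. (2018) to any $p<d/2$.

*Remark 2* For regular densities and $p>d/2$, their tail condition can be replaced by a moment condition. If $\mathbf E\|X\|^\beta<\infty$, then $H(t)\lesssim\inf_{r>0}(tr^d+r^{-\beta})\lesssim t^{\beta/(d+\beta)}$. A moment of order $pd/(2p-d)$ therefore gives $\mathcal R_n=O(1/n)$. The $t$-distributions in Corollary 2 show that no smaller order suffices.

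## 4 Application to standard input distributions

**Corollary 2** *Let $d\ge2$, $p>1$ and $L\ge L_0$. The minimax risk has the following exact orders.*

| Distribution of $X$ | Order of $\mathcal R_n$ |
|---|---|
| (a) Density on a bounded open convex set, bounded above and away from zero | $n^{-\frac12-\frac p{d-1}}$ |
| (b) Density proportional to $(1-\lVert x\rVert^2)_+^\beta$, with $\beta>p-1$ | $n^{-\frac12-\frac{p}{d-p/(\beta+1)}}$ |
| (c) Independent coordinates, $j\ge1$ standard normal and $d-j$ uniform | $n^{-\frac12-\frac pd}(\log n)^{\frac{p(j-2)}{2d}}$ |
| (d) Independent exponential coordinates | $n^{-\frac12-\frac pd}(\log n)^{\frac{p(d-1)}d}$ |
| (e) Multivariate $t$ with $\beta>0$ degrees of freedom | $n^{-\frac12-\frac{p\beta}{d(p+\beta)}}$ |

*Proof* Case (a) follows from Corollary 1. In the other cases direct integration gives $H(t)\asymp t^\kappa\log^\ell(1/t)$ as $t\to0$, where $(\kappa,\ell)$ equals, in order,
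$$(1+1/\beta,\,0),\qquad(1,\,j/2-1),\qquad(1,\,d-1),\qquad(\beta/(d+\beta),\,0).$$
Since $\kappa<p'$, (4) gives $\Psi\asymp H$. Solving (1) yields
$$\delta_n\asymp\big(n^{-1}\log^{\ell/\kappa}n\big)^{1/(1/\kappa-1+d/p)}.$$
It remains to check (R2). In (b) it follows from $\sigma(x)\lesssim1-\|x\|$, and in (c) from $\sigma(x)\lesssim1/(1+\|x\|)$. In (d) and (e), $\log f$ is Lipschitz on $D$. □

In particular, replacing one uniform coordinate by a normal one changes the exponent from $1/2+p/(d-1)$ to $1/2+p/d$. For standard normal inputs with $d\ge3$ and the borderline smoothness $p=d/2$, the risk has order $(\log n)^{(d-2)/4}/n$. This is $O(\log^{1.5}(n)/n)$ exactly when $d\le8$.

## 5 Proofs

The function $\Psi$ is continuous, increases from $0$ to $1$, and is strictly increasing while it is below $1$. For $0<s<1$ we can therefore define
$$\Psi(t_s)=s^p,\qquad\lambda_s=\frac{s^{p-1}}{t_s}=I(t_s)^{1/p'},\qquad N_s=\lambda_ss^{1-d}.$$
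Then $\{\sigma\ge s\}=\{f\ge t_s\}$, the function $s\mapsto\lambda_s$ is nonincreasing, and $N_{h_n}=n$ for large $n$.

**Lemma 1** *Let $f$ be regular and $0<s<1$. Then $\sigma\asymp\sigma(x)$ on $B(x,a\sigma(x))\cap D$, the set $\{\sigma\ge s\}$ is bounded, and*
$$\mu\{\sigma\le r\}\le r^p\quad(r>0),\qquad\sigma(x)\lesssim\sigma(y)+\|x-y\|\quad(x,y\in D), \tag{5}$$
$$f\ge\sigma^{p-1}/\lambda_s\quad\text{on }\{\sigma\ge s\},\qquad\int_{\{f\ge t_s/b\}}\frac{dx}{\sigma(x)}\lesssim\lambda_s. \tag{6}$$

*Proof* The first claim follows from (R2) and $\Psi(bt)\le b^{p'}\Psi(t)$. It implies the second part of (5), by distinguishing whether $\|x-y\|<a\sigma(x)$. For $r<1$ we have $\mu\{\sigma\le r\}=H(t_r)\le r^p$. By (R1) and (R2), $\mu(B(x,1))$ is bounded away from zero on $\{\sigma\ge s\}$, so this set is bounded.

The first part of (6) follows from $\sigma^{p-1}=f\,I(f)^{1/p'}$. For the second part, fix $t>0$ and let $\tilde\mu$ have Lebesgue density $f^{-1/(p-1)}1_{\{f\ge t\}}$. Then $\tilde\mu\{f\ge v\}\le I(v)$ for all $v>0$, and hence $\tilde\mu\{I(f)\le y\}\le\min\{y,I(t)\}$. Consequently
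$$\int_{\{f\ge t\}}\frac{dx}{\sigma}=\int I(f)^{-1/p}d\tilde\mu\le\int_0^\infty\min\{z^{-p},I(t)\}\,dz=p'I(t)^{1/p'}.$$
Take $t=t_s/b$ and use $I(t_s/b)\le b^{p'}I(t_s)$. □

For a $(p,C)$-smooth function $u$ we use the local scale
$$\tau(x)=\max_{0\le j\le k}\|D^ju(x)\|^{1/(p-j)}.$$
Scales of this kind are familiar from Fefferman and Phong (1978). Taylor's theorem, applied to each derivative, gives
$$\tau(y)\lesssim\tau(x)+\|x-y\|. \tag{7}$$
Call a set *$s$-separated* if the balls of radius $s$ around its points are disjoint. The next lemma shows that, below the scale $\tau$, the near-zeros of $u$ are no more numerous than the points of a hypersurface.

**Lemma 2** *For every $\Gamma>0$ there is $\epsilon>0$, depending only on $d,p,C,\Gamma$, with the following property. If $0<s\le r\le\epsilon\tau(x)$, then every $s$-separated subset of $B(x,r)\cap\{|u|\le\Gamma s^p\}$ has $\lesssim(r/s)^{d-1}$ points.*

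*Proof* Replacing $u$ by $\tau(x)^{-p}u(x+\tau(x)\,\cdot)$, we may assume $x=0$ and $\tau(0)=1$. Then $\|D^ju(0)\|=1$ for some $j\le k$. All derivatives of order at most $k$ vary by $O(\epsilon^{p-k})$ on $B=B(0,2r)$.

If $j=0$, the set in question is empty for small $\epsilon$. So let $j\ge1$. Choose unit vectors $v_1,\dots,v_d$ close to a direction attaining $\|D^ju(0)\|$, with determinant bounded away from zero. For small $\epsilon$ this can be done so that $1/2\le|\partial_{v_l}^ju|\le2$ on $B$ for every $l$.

Let $w$ be the restriction of $u$ to a chord of $B$ parallel to some $v_l$. Let $Z$ consist of the endpoints of the chord and the zeros of $w,\dots,w^{(j-1)}$. By Rolle's theorem, $|Z|\le2+j(j+1)/2$. We claim that
$$|w'(y)|\operatorname{dist}(y,Z)\lesssim|w(y)|. \tag{8}$$

Let $\ell=\operatorname{dist}(y,Z)>0$, and let $\Delta_i$ be the open interval with center $y$ and half-length $2^{i-j}\ell$. The values of $|w^{(j)}|$ on $\Delta_j$ agree up to a constant factor. Suppose that the same holds for $|w^{(i)}|$ on $\Delta_i$, where $i\ge1$. Since $w^{(i-1)}$ is monotone and has no zero on $\Delta_i$,
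$$|w^{(i-1)}|\gtrsim\ell\,|w^{(i)}(y)|\quad\text{on }\Delta_{i-1}.$$
Its oscillation on $\Delta_{i-1}$ is $\lesssim\ell|w^{(i)}(y)|$, so its absolute values there also agree up to a constant factor. By downward induction the last display holds for $i=1$, which gives (8).

By (8) and Fubini's theorem in the directions $v_l$, for every fixed $c>0$ the set
$$W_c=\{y\in B:\ s\|\nabla u(y)\|>c|u(y)|\}$$
has volume $\lesssim sr^{d-1}$.

Now let $z\in B(0,r)$ satisfy $|u(z)|\le\Gamma s^p$, and put $\omega=\max_{1\le i\le k}s^i\|D^iu(z)\|$. Then $\omega\ge s^k/2$. On the unit ball, the function $u(z+s\,\cdot)/\omega$ is therefore within $O(\epsilon^{p-k})$ in $C^1$-norm of a polynomial $P$ of degree at most $k$ with $P(0)=0$ and $\max_{1\le i\le k}\|D^iP(0)\|=1$. These polynomials form a compact set, and none is constant. For small $\epsilon$ and $c$, it follows that $W_c\cap B(z,s)$ has volume $\gtrsim s^d$. Comparing volumes proves the lemma. □

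**Lemma 3** *Let $f$ be regular and fix $\Gamma>0$. For $m\in\mathcal M_L$ and $0<s<1$, the set*
$$E_s=\{\sigma\ge s\}\cap\big(\{\sigma\le2s\}\cup\{|m-q|\le\Gamma s^p\}\big)$$
*meets $\lesssim N_s$ dyadic cubes of side $s$.*

*Proof* It suffices to bound the size of a finite $s$-separated set $F\subset E_s$. Put $u=m-q$. By (2),
$$\mu\{|u|\le y\}\le2Ly,\qquad\text{and hence}\qquad\mu\{\tau\le r\}\le2Lr^p. \tag{9}$$
Take $\epsilon\le\min\{a,1/2\}$ as in Lemma 2. We distinguish three kinds of points $x\in F$.

*Case 1: $\min\{\sigma(x),\tau(x)\}\le s/\epsilon$.* By regularity, $B(x,as)\cap D$ has probability $\gtrsim t_ss^d$. By (5) and (7), $\min\{\sigma,\tau\}\lesssim s$ on this set. These sets are disjoint, and their total probability is $\lesssim s^p$ by (5) and (9). So there are $\lesssim s^{p-d}/t_s=N_s$ such points.

Every remaining point satisfies $\min\{\sigma(x),\tau(x)\}>s/\epsilon$ and $|u(x)|\le\Gamma s^p$.

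*Case 2: $\tau(x)\ge\sigma(x)$, or $B(x,s)\not\subset D$.* Let $F'$ be the set of remaining points with the first property, or the set of those with the second. In both cases
$$|F'\cap B(x,\epsilon\sigma(x))|\lesssim(\sigma(x)/s)^{d-1}\qquad(x\in F').$$
For the first property this is Lemma 2. For the second, put $r=\epsilon\sigma(x)\geq s$ and note that the $2s$-neighborhood of the boundary of the convex set $D\cap B(x,3r)$ has volume $\lesssim sr^{d-1}$.

By Vitali's covering lemma there are $x_i\in F'$ such that the balls $B(x_i,\epsilon\sigma(x_i)/3)$ are disjoint and their triples cover $F'$. The part of the $i$th ball in $D$ lies in $\{f\ge t_s/b\}$, and the integral of $1/\sigma$ over it is $\gtrsim\sigma(x_i)^{d-1}$. Hence (6) gives
$$|F'|\lesssim s^{1-d}\sum_i\sigma(x_i)^{d-1}\lesssim s^{1-d}\lambda_s=N_s.$$

*Case 3: $r:=\tau(x)<\sigma(x)$ and $B(x,s)\subset D$.* Put $\bar p=\min\{p,2\}$. By (R2), (6), (7) and Taylor's theorem, all $y\in B(x,s)$ satisfy
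$$f(y)\gtrsim\frac{r^{p-1}}{\lambda_s},\qquad\|\nabla u(y)\|\lesssim r^{p-1},\qquad|u(y)-\nabla u(x)\cdot(y-x)|\le\omega:=c_1r^{p-\bar p}s^{\bar p}$$
for a constant $c_1$.

Suppose first that $s\|\nabla u(x)\|>4\omega$, and let $e$ be the direction of $\nabla u(x)$. Then $u$ has a zero on every segment $x+z+[-s/4,s/4]e$ with $z\perp e$ and $\|z\|\le s/4$. Around this zero, $|u|\le s^p$ on a segment in $B(x,s)$ of length $\gtrsim s^p/r^{p-1}$. Therefore
$$\mu\big(B(x,s)\cap\{|u|\le s^p\}\big)\gtrsim\frac{r^{p-1}}{\lambda_s}\,s^{d-1}\,\frac{s^p}{r^{p-1}}=\frac{s^p}{N_s}.$$
By (9), there are $\lesssim N_s$ such points.

Otherwise $|u|\le5\omega$ on $B(x,s)$. If $2^is\le r<2^{i+1}s$, this ball has probability $\gtrsim2^{i(p-1)}s^p/N_s$, and $|u|\lesssim2^{i(p-\bar p)}s^p$ on it. By (9), there are $\lesssim2^{-i(\bar p-1)}N_s$ such points. Since $\bar p>1$, summing over $i\ge0$ completes the proof. □

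*Proof of Theorem 1* Let $s=s_j$ satisfy $2Ls^p\le1$. We first show that
$$|q_j^\pm-q|\le2(L+c_0)s^p. \tag{10}$$
Put $y=q+2Ls^p$ and suppose that $q_j^+>y+2c_0s^p$. By (2) and (5), the set $\{m\le y,\ \sigma\ge s\}$ has probability greater than $\alpha$. Let $x$ belong to it.

If $x\in U_{j-1}$, then $m_j^+(x)\le y+2c_0s^p$. If $x\notin U_{j-1}$, then $m_{j-1}^-(x)\le y<q_{j-1}^+$ forces $m_j^+(x)<q_{j-1}^-\le y$. In both cases $m_j^+(x)\le y+2c_0s^p$, which contradicts the assumption on $q_j^+$. The bound for $q_j^-$ follows in the same way from the set $\{m>q-2Ls^p,\ \sigma\ge s\}$, whose probability exceeds $1-\alpha$.

From (10) we obtain
$$U_j\subset\{\sigma<s_j\}\cup\{|m-q|\le(2L+4c_0)s_j^p\}.$$
Thus $\mu(U_j)\lesssim s_j^p$, and by Lemma 3 step $j+1$ costs $\lesssim N_{s_{j+1}}$ evaluations. The finitely many initial steps have bounded cost, because the sets $\{\sigma\ge s\}$ are bounded. Since $N_{2s}\le2^{1-d}N_s$, the first $j$ steps cost $\lesssim N_{s_j}$ evaluations together. Using $N_{h_n}=n$ and (3), we conclude that $s_J\lesssim h_n$. For large $n$, uniformly in $m\in\mathcal M_L$, it follows that
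$$\mu(U_J)\lesssim\delta_n,\qquad q_J^+-q_J^-\le1.$$

The first stage is deterministic, and $\mathbf E\hat G(y)=G(y)$ for $y\in[q_J^-,q_J^+]$. If $\hat q_n>q+\varepsilon$, then $q+\varepsilon$ lies in this interval and, by (2),
$$\hat G(q+\varepsilon)<\alpha\le G(q+\varepsilon)-\varepsilon/L.$$
Similarly, $\hat q_n<q-\varepsilon$ implies that $q-\varepsilon$ lies in the interval and $\hat G(q-\varepsilon)\ge G(q-\varepsilon)+\varepsilon/L$. Both events are impossible if $\mu(U_J)=0$. Otherwise Hoeffding's inequality gives
$$\mathbf P\{|\hat q_n-q|>\varepsilon\}\le2\exp\Big(-\frac{n\varepsilon^2}{L^2\mu(U_J)^2}\Big).\qquad\square$$

The lower bounds use randomly selected bumps, as in Bakhvalov (1959). Since the quantile is nonlinear, we combine them with the following consequence of a theorem of Erdős (1945): a subset of $\{0,1\}^M$ whose chains have at most $l$ elements has at most $l\binom M{\lfloor M/2\rfloor}\le l2^M/\sqrt M$ elements.

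**Lemma 4** *Let $n\ge16$, let $u_1,\dots,u_{2n}$ have disjoint supports, and put $m_\theta=m_0+\sum_i\theta_iu_i$ for $\theta\in\{0,1\}^{2n}$. Suppose that changing any coordinate of $\theta$ from $0$ to $1$ always increases $q(m_\theta)$ by at least $w>0$. Then for every estimate with $n$ evaluations there is $\theta$ such that*
$$\mathbf P\{|\tilde q_n-q(m_\theta)|>w\sqrt n/8\}\ge1/2.$$

*Proof* Draw $\theta$ uniformly and fix the auxiliary randomness. Reveal $\theta_i$ whenever a point in the support of $u_i$ is evaluated. Given the revealed coordinates, $\tilde q_n$ is fixed and the other $M\ge n$ coordinates are uniform. Among the completions with $|\tilde q_n-q(m_\theta)|\le w\sqrt n/8$, every chain has at most $\sqrt n/4+1$ elements. Their conditional probability is therefore at most $1/4+1/\sqrt n\le1/2$. Averaging gives the assertion. □

In the next two proofs, $\psi$ is a fixed smooth function with values in $[0,1]$ and compact support in $B(0,1)$, equal to $1$ on $B(0,1/2)$. We will use that a locally finite sum of $(p,C)$-smooth functions with disjoint supports is $(p,2C)$-smooth.

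*Proof of Theorem 2* We give a construction for every sufficiently small $h$, with constants independent of $h$. It suffices to obtain some fixed smoothness constant, because multiplying all functions by a constant only changes $L_0$ and $c$. Write $t=t_h$ and $\lambda=\lambda_h$.

*Step 1: an envelope.* The function
$$\rho(x)=\max\Big\{h,\ \inf_{y\in D}\big(\sigma(y)+\|x-y\|\big)\Big\}$$
is $1$-Lipschitz on $\mathbb R^d$. By (5), $\rho\asymp\max\{h,\sigma\}$ on $D$.

The distance to a closed set is comparable, off that set, to a smooth function whose derivatives of order $j$ are $O(\mathrm{dist}^{1-j})$, with constants independent of the set (Stein 1970, Chap. VI, Theorem 2). Apply this to the epigraph of $\rho$ in $\mathbb R^{d+1}$, restrict to $\mathbb R^d\times\{0\}$, and take the $p$th power. This gives a smooth function $\phi$ with
$$\phi\asymp\rho^p,\qquad\|D^j\phi\|\lesssim\rho^{p-j}\quad(j\le k+1). \tag{11}$$
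Every function with these derivative bounds is $(p,O(1))$-smooth. Indeed, use $j=k+1$ if $\|x-y\|\le\rho(x)/2$. Otherwise use $j=k$ and $\rho(x),\rho(y)\le3\|x-y\|$.

*Step 2: two families of balls.* By (R2), the set $\{f>0\}$ is open, and $f$ is bounded above and away from zero on its compact subsets. Fix finitely many disjoint closed balls in this set with total probability greater than $\alpha$. Call them the *main balls*.

We construct finitely many disjoint *test balls* $B_i=B(z_i,r_i)\subset D$ that avoid the main balls, have total probability less than $\alpha/2$, and satisfy
$$\rho\asymp r_i\ \text{ and }\ f\asymp f(z_i)\ \text{ on }B_i,\qquad f(z_i)\lesssim\frac{r_i^{p-1}}\lambda,\qquad\sum_if(z_i)r_i^{d-p}\asymp1. \tag{12}$$
If $I(0+)<\infty$, then $\lambda\asymp1$ and one fixed small ball suffices.

Let $I(0+)=\infty$. Put $\bar\sigma=\max\{h,(\lambda f)^{1/(p-1)}\}$, so that
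$$\bar\sigma^{-p}=\frac{\max\{t,f\}^{-p'}}{I(t)},\qquad\int\bar\sigma^{-p}d\mu=1.$$
Choose $t^*>t$ with $I(t^*)=I(t)/4$, and let $A=\{\sigma\ge h/4,\ f\le t^*\}$. Each of the sets $\{\sigma<h/4\}$ and $\{f>t^*\}$ contributes at most $1/4$ to the last integral. Hence $\int_A\bar\sigma^{-p}d\mu\ge1/2$.

On $A$ we have $\sigma\asymp\bar\sigma\asymp\rho$. This is clear where $f\le t$. Where $t<f\le t^*$, it follows from $\sigma^p/\bar\sigma^p=I(f)/I(t)\in[1/4,1]$.

By Vitali's lemma, there are finitely many $x_i\in A$ such that the balls $B(x_i,a\sigma(x_i)/5)$ are disjoint and the balls $B(x_i,a\sigma(x_i))$ cover $A$. By (R1), choose $B_i\subset B(x_i,a\sigma(x_i)/5)\cap D$ of radius $r_i=a^2\sigma(x_i)/5$.

On $B(x_i,a\sigma(x_i))\cap D$, each of $f,\sigma,\bar\sigma,\rho$ is comparable to its value at $x_i$. Together with $f\le\bar\sigma^{p-1}/\lambda$, this gives the pointwise statements in (12). The sum in (12) is bounded above by disjointness and $\int\bar\sigma^{-p}d\mu=1$. It is bounded below by the covering property and $\int_A\bar\sigma^{-p}d\mu\ge1/2$. Finally, $t^*\to0$ as $h\to0$, and all test balls lie in $\{f\le bt^*\}$. For small $h$ they therefore avoid the main balls and have total probability less than $\alpha/2$.

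*Step 3: the base function.* Fix a small $\eta>0$ such that the main balls, scaled about their centers, have total probability less than $\alpha/2$ for the factor $2\eta$ and greater than $\alpha$ for the factor $1-2\eta$. Let $\Theta$ be smooth and nondecreasing, with $\Theta(v)=v$ near $0$ and $\Theta(v)=\operatorname{sign}v$ for $|v|\ge\eta$. On every main or test ball $B(z,r)$ put
$$m_0(x)=\phi(x)\,\Theta\big(\|x-z\|/r-\zeta\big),$$
and put $m_0=\phi$ elsewhere. By continuity we can choose $\zeta\in[2\eta,1-2\eta]$ so that $\mu\{m_0\le0\}=\alpha$.

The function $m_0$ satisfies the derivative bounds in (11). For a small constant $\eta'$, its radial derivative is $\asymp r^{p-1}$ on each shell
$$\big\{x:\ \big|\|x-z\|/r-\zeta\big|\le\eta'\big\}.$$
Outside the shells, $|m_0|\gtrsim\rho^p$. In particular, $q(m_0)=0$.

*Step 4: the perturbations.* Recall that $r_i\gtrsim h$, and fix a small $\epsilon_1>0$. On each test sphere $\|x-z_i\|=\zeta r_i$, choose $\asymp(r_i/h)^{d-1}$ points $y$ such that the balls $B(y,\epsilon_1h)$ are disjoint and lie in the shell. To each point attach the bump
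$$\epsilon_2h^p\,\psi\Big(\frac{x-y}{\epsilon_1h}\Big),$$
where $\epsilon_2$ is a sufficiently small constant.

Let $m$ be $m_0$ plus any selection of bumps. Then $m$ is $(p,O(1))$-smooth and $0\le q(m)\le\epsilon_2h^p$. Its radial derivative is still $\asymp r^{p-1}$ on each shell, and $|m-q(m)|\gtrsim\rho^p$ outside the shells. Use (5) outside the shells, and polar coordinates and (12) inside them. This gives
$$\mu\{|m-q(m)|\le v\}\lesssim v+v\sum_if(z_i)r_i^{d-p}\lesssim v\qquad(v>0).$$
Hence $G(q)=\alpha$ and the upper bound in (2) holds. The shell of any main ball gives the lower bound in (2). So all these functions belong to one class $\mathcal M_{L_0}$.

Give a bump in $B_i$ the weight $f(z_i)h^{d-1}r_i^{1-p}$. For $0\le v\le\epsilon_2h^p$, adding the bump at $y$ decreases $\mu\{m\le v\}$ by at least
$$\mu\big(B(y,\epsilon_1h/2)\cap\{v-\epsilon_2h^p<m_0\le v\}\big).$$
Every ray from $z_i$ that crosses the test sphere within distance $\epsilon_1h/4$ of $y$ meets this set in an interval of length $\asymp h^p/r_i^{p-1}$. The decrease is therefore $\gtrsim h^p$ times the weight.

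By (12), the total weight is at least a constant $c_2>0$, and each weight is at most $c_3/N_h$. Take $h=h_{Kn}$ with a constant $K\ge\max\{1,4c_3/c_2\}$. Each weight is then at most $c_2/(4n)$. So we can form $2n$ disjoint groups of bumps, each with weight between $c_2/(4n)$ and $c_2/(2n)$.

Let $u_i$ be the sum of the bumps in the $i$th group. Adding $u_i$ lowers the distribution function at the old quantile by $\gtrsim h^p/n$. By the upper bound in (2), it raises the quantile by $\gtrsim h^p/n$. Lemma 4 yields an error $\gtrsim h_{Kn}^p/\sqrt n$, and (3) completes the proof. □

*Proof of Theorem 3* By rescaling the functions and the estimates, it again suffices to obtain some fixed smoothness constant. Let $T=\arctan$. The density $g_0$ of $T(X^{(1)})$ is bounded, continuous on $\mathbb R$, and positive on $(-\pi/2,\pi/2)$.

We start with the function $T(x^{(1)})$ and modify it successively on disjoint slabs $S_i=\{R_i<x^{(d)}<R_i+3\}$, where $R_i\uparrow\infty$. We will ensure that the image of $\mu$ restricted to $S_i$ has a continuous density bounded by $2^{-i}$.

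Put $\eta_R=\mathbf P\{X^{(d)}>R\}$. If $R_1$ is large, all functions that equal $T(x^{(1)})$ on $\{x^{(d)}\le R_1\}$ have their quantiles in a fixed compact subinterval of $(-\pi/2,\pi/2)$. On this interval their distribution functions increase at least at a fixed positive rate. Consequently,
$$\text{changing such a function on }\{x^{(d)}>R\},\ R\ge R_1,\text{ moves its quantile by }O(\eta_R). \tag{13}$$

Suppose that $i-1$ slabs have been treated, and let $v$ be the current quantile. For large $R$ define $h$ by $h^p=R\eta_R$. Let $\chi$ be a fixed smooth function with values in $[0,1]$ and compact support in $(0,3)$, equal to $1$ on $[1,2]$. On the slab $\{R<x^{(d)}<R+3\}$, with $\chi=\chi(x^{(d)}-R)$, replace the current function by
$$m_0(x)=(1-\chi)T(x^{(1)})+\chi\cdot\big[v+h^pT(x^{(1)})+h^p\sin(x^{(d)}/h)\big].$$
The change is $(p,O(1))$-smooth. For fixed $x^{(d)}$, the function $m_0$ is affine in $T(x^{(1)})$ with slope at least $h^p$. The slab therefore contributes a continuous density bounded by $\|g_0\|_\infty\eta_R/h^p=O(1/R)$.

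Consider the points $y$ whose first $d-1$ coordinates lie in $h\mathbb Z\cap[0,1/2]$ and which satisfy
$$y^{(d)}\in[R+5/4,R+7/4],\qquad\sin(y^{(d)}/h)=-T(y^{(1)}),\qquad\cos(y^{(d)}/h)>0.$$
After discarding at most one, their number is $2n\asymp h^{-d}$. The balls $B(y,h/10)$ are disjoint, and $m_0(y)=v$. Define $m_\theta$ by adding the bumps $\epsilon h^p\psi(10(x-y)/h)$ selected by $\theta\in\{0,1\}^{2n}$. For a small constant $\epsilon$, we have on these balls
$$h^{p-1}/2\le\partial_dm_\theta\le2h^{p-1},\qquad e^{-(R+2)^2/2}\lesssim f\lesssim\eta_R.$$

Let $\xi$ be a continuous function with values in $[0,1]$, compactly supported in the union of the balls and equal to $1$ on the supports of the bumps. Passing from $m_0$ to $m_\theta$ changes only the image of the measure $\xi\mu$. By a change of variable in $x^{(d)}$ on each ball, this image has, for every $\theta$, a continuous density
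$$\lesssim h^{-d}\,\eta_R\,h^{d-1}/h^{p-1}=1/R.$$
So the slab still contributes a continuous density of size $O(1/R)$.

By (13), $q(m_\theta)=v+O(h^p/R)$ for all $\theta$. For large $R$, the set $\{q(m_\theta)-\epsilon h^p<m_0\le q(m_\theta)\}$ therefore occupies volume $\gtrsim h^d$ in each ball $B(y,h/20)$. Adding one bump thus lowers the distribution function at the old quantile by
$$\gtrsim h^de^{-(R+2)^2/2}=h^{d+p+o(1)}\qquad(R\to\infty).$$
The output densities are uniformly bounded, so the quantile rises by at least a constant multiple of this amount.

By Lemma 4, for every sufficiently large $R=R_i$ we can choose $\theta$ with the following properties, where $n_i$ is the corresponding value of $n$. The density contributed by $S_i$ is at most $2^{-i}$, and with probability at least $1/2$ the error of $\tilde q_{n_i}$ on $m_\theta$ exceeds $2e_i$, where $e_i=n_i^{-1/2-p/d-1/i}$.

Keep this function. Require $R_{i+1}>R_i+3$ to be so large that $n_{i+1}>n_i$, that the bound in (13) is at most $e_i$, and that $\tilde q_{n_i}$, run on this function, evaluates a point of $\{x^{(d)}>R_{i+1}\}$ with probability at most $1/4$.

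Let $m$ be the function obtained after all modifications. It is $(p,O(1))$-smooth. Its output density is a positive multiple of $g_0$ plus a uniformly convergent series of nonnegative continuous functions. Hence it is continuous on $\mathbb R$ and positive at $q(m)$. By the choice of $R_{i+1}$, the run of $\tilde q_{n_i}$ on $m$ agrees with its run on the $i$th function with probability at least $3/4$, and the two quantiles differ by at most $e_i$. Thus $\mathbf P\{|\tilde q_{n_i}-q(m)|>e_i\}\ge1/4$ for every $i$. □

## 6 Conclusion

For $d\ge2$, $p>1$ and regular input densities, equation (1) gives the minimax rate of quantile estimation over $\mathcal M_L$ for all large $L$. The sampling step of Kohler et al. (2018) attains this rate when the surrogate is refined sequentially on upper level sets of $f$. For $p>(d-1)/2$, a single condition on the law of $f(X)$ is necessary and sufficient for the rate $1/n$. For normal inputs, the smoothness threshold $d/2$ cannot be lowered even for fixed functions.

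Theorems 1 and 2 do not cover $d=1$, $p\le1$, or densities that violate (R1) or (R2). The estimate requires knowledge of $p$ and $C$, and only evaluations of $m$ are counted as cost.

## References

Audibert, J.-Y., Tsybakov, A. B. (2007). Fast learning rates for plug-in classifiers. *The Annals of Statistics*, 35, 608–633.

Bachoc, F., Cesari, T., Gerchinovitz, S. (2021). The sample complexity of level set approximation. *Proceedings of AISTATS*, PMLR 130.

Bakhvalov, N. S. (1959). On the approximate calculation of multiple integrals. English translation in *Journal of Complexity*, 31 (2015), 502–516.

Bernard, L., Cohen, A., Guyader, A., Malrieu, F. (2021). Recursive estimation of a failure probability for a Lipschitz function. arXiv:2107.13369.

Cornelissen, A., Apers, S., Gribling, S. (2025). How to compute the volume in low dimension? arXiv:2503.02207.

Enss, G. C., Kohler, M., Krzyżak, A., Platz, R. (2016). Nonparametric quantile estimation based on surrogate models. *IEEE Transactions on Information Theory*, 62, 5727–5739.

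Erdős, P. (1945). On a lemma of Littlewood and Offord. *Bulletin of the American Mathematical Society*, 51, 898–902.

Fefferman, C., Phong, D. H. (1978). On positivity of pseudo-differential operators. *Proceedings of the National Academy of Sciences USA*, 75, 4673–4674.

Gadat, S., Klein, T., Marteau, C. (2016). Classification in general finite dimensional spaces with the k-nearest neighbor rule. *The Annals of Statistics*, 44, 982–1009.

Gu, Y., Rey, C. (2024). Deterministic computation of quantiles in a Lipschitz framework. arXiv:2405.10638.

Kohler, M., Krzyżak, A., Tent, R., Walk, H. (2018). Nonparametric quantile estimation using importance sampling. *Annals of the Institute of Statistical Mathematics*, 70, 439–465.

Kohler, M., Krzyżak, A., Walk, H. (2014). Nonparametric recursive quantile estimation. *Statistics and Probability Letters*, 93, 102–107.

Kohler, M., Tent, R. (2020). Nonparametric quantile estimation using surrogate models and importance sampling. *Metrika*, 83, 141–169.

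Stein, E. M. (1970). *Singular integrals and differentiability properties of functions*. Princeton: Princeton University Press.
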